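# The cost of bounded connectivity for associative memories under quantum annealing recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum annealing recall returns the ground state of an Ising memory Hamiltonian biased by a noisy probe. Suppose that the memories may be designed, that there are no hidden spins, and that each probe bit is flipped independently with probability $0<f<1/2$. The capacity of $N$ spins is then $e^{C_1N}$, with $C_1$ at most the Shannon limit $\ln2-H(f)$. We determine how much is lost when each spin has at most $d$ couplers. For $f\ge0.1465$, and recall up to an average fraction $d^{-2}$ of wrong bits, the best exponent is
$$C_1=\ln2-H(f)-\frac{1+o(1)}{2d}\Big[\ln\frac1{4f(1-f)}-(1-2f)^2\Big],\qquad d\to\infty .$$
For exact recall the loss has order $1/d$ at every $f$, whereas parity checks of weight $d$ lose only an exponentially small amount. For penalty rules of any connectivity, a class containing the projection rule, the smallest loss has order $1/\ln\kappa$, where $\kappa$ is the ratio of coupling strength to probe field. The results concern ground states and do not bound the annealing time.

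## I. Introduction

An associative memory reconstructs a stored bit string from a corrupted copy, called the probe. In a Hopfield network the memories are held in the pairwise couplings of Ising spins [2]. Quantum annealing recall applies the probe as a field and searches for the ground state of the resulting Hamiltonian [3,4]. Santra, Shehab and Balu [1] argued that this gives a capacity $e^{C_1N}$, with $C_1$ up to $(1/2-f)^2/(1-f)$ when a fraction $f$ of the probe is wrong. Their experiment, on a processor with at most six couplers per qubit, met two practical limits: the connectivity of the chip and the usable range of the probe field.

The calculation in [1] compares the target only with the other memories and their negations, so it applies only if no other configuration competes. For independent random memories this fails. A memory recalled with probability above $1-f$ must be a strict local minimum of the Ising energy, and Cover's count [5] allows at most $(2+o(1))N$ random memories with that property. The projection rule stores $N-1$ of them without spurious ground states [6]. Larger capacities therefore need designed memory sets. Such sets give superpolynomial capacity without hidden spins [7,8] and exponential capacity with them [9].

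A designed memory set is an error-correcting code, and ground-state recall is its decoder [10]. Parity checks of bounded weight cannot reach the Shannon limit [11], but the loss is very small: weight of order $\ln(1/\varepsilon)$ is necessary and sufficient to come within $\varepsilon$ of it [11,12]. The closest earlier bound that we know of for general local constraints is Mazumdar's [13], for codes in which each bit is a function of $d$ others. That loss is also exponentially small in $d$.

Here we show that pairwise couplings behave quite differently. Coming within $\varepsilon$ of the Shannon limit takes order $1/\varepsilon$ couplers per spin, whatever their precision and even if a transverse field is left on. For nearly exact recall and $f\ge0.1465$ we find the constant. The matching networks exceed the exponent proposed in [1] once $d$ is large, because $\ln2-H(f)\ge2(1/2-f)^2$. For penalty rules we also show that the probe field must be exponentially small in $1/\varepsilon$.

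The mechanism is as follows. Near the Shannon limit the probes must be almost uniformly distributed [14]. We show that this forces the local field on most spins to nearly vanish on the memories. Each such linear relation is still visible after the noise, and it costs a fixed amount of entropy.

Bounding the rate by a local entropy deficit goes back to Gallager [11], as does the ensemble of random partitions used below. Our energies are sums of number-partitioning Hamiltonians [15]. The splicing of memories in Appendix B is related to the argument for classical codes in [16].

Sec. II states the results and proves the upper bounds from connectivity. Sec. III constructs the matching networks, and Sec. IV discusses what remains open.

## II. Theoretical Setup

The model is defined in subsec. II A and the results are stated in subsec. II B. Subsec. II C computes the cost of one linear relation, and subsec. II D constrains the local fields of recalled memories. The two are combined in subsec. II E.

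### A. Sparse Hopfield networks and recall tasks

A network has a memory set $M\subseteq\{\pm1\}^N$, a field strength $h>0$, and an energy
$$E(s)=-\sum_{i<j}J_{ij}s_is_j-\sum_i\theta_is_i$$
with arbitrary real coefficients, defined up to an additive constant. Its *degree* is the largest number of nonzero $J_{ij}$ at one spin. For a probe $\chi\in\{\pm1\}^N$ the Hamiltonian is
$$\hat H_\chi=E(\hat Z)+\hat H_X-h\sum_i\chi_i\hat Z_i .\tag{1}$$
Here $\hat H_X$ is any real function of the Pauli operators $\hat X_1,\dots,\hat X_N$, such as the transverse field of an unfinished anneal. All our constructions have $\hat H_X=0$, as in [1].

In a recall task, $\xi$ is drawn uniformly from $M$. The probe $\chi$ is obtained by flipping each bit of $\xi$ independently with probability $f\in(0,1/2)$. A ground state of $\hat H_\chi$, chosen as a function of $\chi$, is measured in the $Z$ basis and gives the output $\hat\xi$. The *bit error rate* is the expected fraction of spins at which $\hat\xi$ and $\xi$ differ. A sequence of networks has *exact recall* if $\mathbb P(\hat\xi\ne\xi)\to0$.

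A network follows a *penalty rule of range $\kappa$* if $\hat H_X=0$ and, for some matrix $A$ and vector $t$,
$$E(s)=|As-t|^2,\qquad A\xi=t\ \text{ for all }\xi\in M,\qquad\|A\|^2\le\kappa h .$$
The norm is the operator norm. The projection rule [17] is the case in which $t=0$ and $A$ projects onto the orthogonal complement of the memories.

Logarithms are natural. We write $H$ both for Shannon entropy and for the binary entropy function, and set
$$C_{\rm Sh}=\ln2-H(f),\qquad\rho=1-2f,\qquad\sigma=\sqrt{1-\rho^2},\qquad g(f)=-\ln\sigma-\frac{\rho^2}2 .$$
Let $f_0=(2-\sqrt2)/4=0.1464\ldots$, at which $\rho^2=1/2$, and let $g_*=g(\max\{f,f_0\})<1$. Throughout, $f$ is fixed and implied constants may depend on it.

### B. Capacity, connectivity, field strength and tradeoffs

The exponent of a sequence of networks with $N\to\infty$ is $\limsup N^{-1}\ln|M|$. We consider its supremum over three classes:

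- $C_1(d,\beta)$, over networks of degree at most $d$ with bit error rate at most $\beta$;
- $C_1(d)$, over networks of degree at most $d$ with exact recall;
- $C_1^{\rm pen}(\kappa)$, over penalty rules of range $\kappa$ and any degree, with exact recall.

**Theorem 1.** As $d\to\infty$, uniformly for $\exp(-d^{0.01})\le\beta\le d^{-2}$,
$$\frac{g_*-o(1)}d\ \le\ C_{\rm Sh}-C_1(d,\beta)\ \le\ \frac{g(f)+o(1)}d .$$
In particular, for $f_0\le f<1/2$ the loss equals $(g(f)+o(1))/d$.

**Theorem 2.** For each $0<f<1/2$ there are $c,c'>0$ such that, for all $d\ge1$,
$$\frac cd\ \le\ C_{\rm Sh}-C_1(d)\ \le\ \frac{c'}d .$$

**Theorem 3.** For each $0<f<1/2$ there are $c,c'>0$ such that, for all $\kappa\ge2$,
$$\frac c{\ln\kappa}\ \le\ C_{\rm Sh}-C_1^{\rm pen}(\kappa)\ \le\ \frac{c'}{\ln\kappa}.$$

The left inequalities of Theorems 1 and 2 are proved in the rest of this section, and that of Theorem 3 in Appendix B. The right inequalities are proved in Sec. III.

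### C. Probe statistics and the cost of a linear relation

For a set $V$ of spins, let $D_V=|V|\ln2-H(\chi_V)$. This is the relative entropy of the probe on $V$ with respect to the uniform law. Write $D$ for its value on all spins.

The mutual information between memory and probe is $I(\xi;\chi)=NC_{\rm Sh}-D$. If the bit error rate is at most $\beta\le1/2$, then $H(\xi|\chi)\le H(\xi|\hat\xi)\le NH(\beta)$. Hence
$$\ln|M|\le I(\xi;\chi)+NH(\beta)=NC_{\rm Sh}-D+NH(\beta).\tag{2}$$

We bound $D$ from below with the variational inequality
$$D_V\ge\mathbb E\,\Phi(\chi_V)-\ln\mathbb E_0\,e^{\Phi},\tag{3}$$
where $\mathbb E_0$ refers to the uniform law. Suppose that under the uniform law $\Phi$ is a linear combination of independent signs with variance at most one. Then $\mathbb E_0e^{x\Phi}\le e^{x^2/2}$, and (3) gives
$$D_V\ge\tfrac12(\mathbb E\,\Phi)^2.\tag{4}$$
Extra noise can only decrease $D_V$. A lower bound proved at $f_0$ therefore holds for all $f<f_0$.

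The constant $g$ comes from the following inequality, proved in Appendix A.

**Lemma 1.** Let $a_j\in\mathbb R^r$ be finitely many vectors with $\Sigma=\sum_ja_ja_j^{\sf T}\preceq I$, and let $\epsilon_j$ be independent uniform signs. For every $x\in\mathbb R^r$,
$$\mathbb E\exp\Big(-\tfrac12\Big|x+\sum_j\epsilon_ja_j\Big|^2\Big)\le\det(I+\Sigma)^{-1/2}.$$

**Lemma 2.** For each $\gamma>0$ there is $\delta=\delta(f,\gamma)>0$ with the following property. If $\ell(s)=\theta+a\cdot s$ depends only on spins in $V$, with $\theta^2+|a|^2=1$ and $\mathbb E|\ell(\xi)|\le\delta$, then $D_V\ge g_*-\gamma$.

*Proof.* We may assume that $f\ge f_0$ and $\delta\le0.1$. Then $a\ne0$, and $g\le\rho^4/2$.

If $|a|\le1/2$, then $|\mathbb E\,a\cdot\chi|\ge\rho(\sqrt3/2-\delta)$. Ineq. (4) with $\Phi=a\cdot\chi/|a|$ gives $D_V\ge\rho^2\ge g$.

Otherwise rescale $\ell$ so that $|a|=1$ and $\mathbb E|\ell|\le2\delta$. Put $Y=\rho\theta+a\cdot\chi$. Since $\mathbb E[Y^2|\xi]=\sigma^2+\rho^2\ell(\xi)^2$,
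$$\mathbb E\min\{Y^2,1/\delta\}\le\sigma^2+\mathbb E|\ell|/\sqrt\delta\le\sigma^2+2\sqrt\delta .$$
Let $u=\rho^2/\sigma^2\le1$. Lemma 1 gives $\mathbb E_0e^{-uY^2/2}\le(1+u)^{-1/2}=\sigma$. Taking $\Phi=-\frac u2\min\{Y^2,1/\delta\}$ in (3), we obtain
$$D_V\ge-\frac{\rho^2}2-\sqrt\delta-\ln\big(\sigma+e^{-u/(2\delta)}\big).$$
The right side tends to $g$ as $\delta\to0$. ∎

### D. Local fields of recalled memories

Consider a network of degree at most $d$. Let $V_i$ consist of spin $i$ and its neighbours, and put $D_i=D_{V_i}$. Each spin lies in at most $d+1$ of these sets, so Shearer's entropy inequality [18] gives
$$\sum_iD_i\le(d+1)D.\tag{5}$$

The local field on spin $i$ is $F_i(s)=\theta_i+\sum_{j\ne i}J_{ij}s_j$. Let $F_i^{\max}=\max_s|F_i(s)|$. Since $\hat H_X$ commutes with $\hat X_i$,
$$\hat X_i\hat H_\chi\hat X_i-\hat H_\chi=2\hat Z_i\big(F_i(\hat Z)+h\chi_i\big).$$
This operator has nonnegative expectation in a ground state. The output depends on $\xi$ only through $\chi$, so
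$$\mathbb E\big[\hat\xi_i\big(F_i(\hat\xi)+h\chi_i\big)\,\big|\,\xi,\chi\big]\ge0.$$

Let $\pi_i$ be the probability that $\hat\xi$ and $\xi$ differ somewhere on $V_i$. Replacing $\hat\xi$ by $\xi$ changes the last expectation by at most $2(F_i^{\max}+h)$ times the conditional probability of that event. The event $\chi_i=-\xi_i$ has probability $f$ and is independent of $\xi$. Restricting to it gives
$$\mathbb E\big(h-\xi_iF_i(\xi)\big)_+\le2(F_i^{\max}+h)\,\pi_i/f.\tag{6}$$

Suppose that $\pi_i\le f/8$. The left side of (6) is at least $h-F_i^{\max}$, so $h\le2F_i^{\max}$ and in particular $F_i\not\equiv0$. Let $\ell_i(s)=\bar\theta_i+a_i\cdot s$ be the positive multiple of $F_i$ with $\bar\theta_i^2+|a_i|^2=1$. Put $Q_i=\xi_i\ell_i(\xi)$.

Since $|\ell_i|\le\sqrt{d+1}$, Ineq. (6) gives $\mathbb E(-Q_i)_+\le6\sqrt{d+1}\,\pi_i/f$. Therefore
$$\mathbb E|\ell_i(\xi)|\le\mathbb EQ_i+12\sqrt{d+1}\,\pi_i/f.\tag{7}$$
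The mean of $Q_i$ can be read from the probe, because
$$\mathbb E\big[\chi_i(\rho\bar\theta_i+a_i\cdot\chi)\big]=\rho^2\,\mathbb EQ_i.\tag{8}$$

### E. Upper bounds from connectivity

*Exact recall.* Here $\pi_i\to0$ uniformly in $i$. Take $\delta$ from Lemma 2 with $\gamma=g_*/2$. If $\mathbb E|\ell_i|\le\delta$, then $D_i\ge g_*/2$. Otherwise (7) gives $\mathbb EQ_i\ge\delta/2$ for large $N$, and (4) and (8) give $D_i\ge\rho^4\delta^2/8$. Every $D_i$ is thus at least a positive constant depending only on $f$. Ineqs. (5) and (2) prove the left inequality of Theorem 2.

*The constant.* Let the bit error rate be at most $d^{-2}$. Since $H(d^{-2})=o(1/d)$, it suffices by (2) to show that $D\ge(g_*-o(1))N/d$. We may assume $D\le N/d$.

We have $\sum_i\pi_i\le(d+1)d^{-2}N$. So all but $O(Nd^{-1/4})$ spins have $\pi_i\le d^{-3/4}$. Let $\mathcal G$ be the set of these spins that also have $D_i\le1$. We show that $\mathbb EQ_i$ is small for almost all of them.

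Choose a uniformly random order $\prec$ of the spins, and let $m_i=\mathbb E[\chi_i\,|\,\chi_j:j\prec i]$. The chain rule and Pinsker's inequality give
$$D\ge\tfrac12\sum_i\mathbb E\,m_i^2.\tag{9}$$
For $i\in\mathcal G$ put $Y_i=\rho\bar\theta_i/2+\sum_{j\prec i}a_{ij}\chi_j$. Averaging over the order as well, (8) gives
$$\mathbb E[m_iY_i]=\mathbb E[\chi_iY_i]=\tfrac12\rho^2\,\mathbb EQ_i .$$

Under the uniform law, $|Y_i|$ is distributed as the absolute value of a linear combination of independent signs with variance at most one. Hence $\mathbb E_0e^{Y_i^2/4}\le\sqrt2$, and (3) gives $\mathbb EY_i^2\le4D_i+2\ln2\le6$ for every order. By the Cauchy–Schwarz inequality and (9),
$$\frac{\rho^4}{48}\sum_{i\in\mathcal G}(\mathbb EQ_i)^2\le D\le\frac Nd .$$

It follows that $\mathbb EQ_i\le d^{-1/4}$ for all but $O(Nd^{-1/2})$ spins of $\mathcal G$. For these spins (7) gives $\mathbb E|\ell_i|=O(d^{-1/4})$, so $D_i\ge g_*-o(1)$ by Lemma 2. Spins with $D_i>1$ satisfy the same bound. It therefore holds for a fraction $1-o(1)$ of all spins, and (5) proves the left inequality of Theorem 1.

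## III. Quantum annealing recall with sparse networks

Both constructions use a sum of squared linear forms as the energy. Each form couples the spins of one set, which we call a clique. Subsec. III A gives exact recall with the optimal order of degree and range. Subsec. III B attains the constant $g$.

### A. Exact recall

Write $H=H(f)$. Fix an integer $L\ge8$ so large that $\gamma=H/(2L)$ satisfies
$$\gamma^2\le\min\{e^{-5},f/2\},\qquad\ln(e/\gamma^2)\le L/2,\qquad Lf\ge4H.\tag{10}$$
Let $n$ be sufficiently large in terms of $f$, and let $N\to\infty$ through multiples of $n$.

*The network.* Take $L$ independent uniform partitions of the spins into cliques of size $n$. There are $m=LN/n$ cliques. Each gives one row of a matrix $A$. Its entries are independent and uniform in $\{1,\dots,q\}$ on the clique, and zero elsewhere. We set
$$q=\Big\lceil\frac{8c_0}\gamma\,\frac{e^{nH/L}}{\sqrt n}\Big\rceil,\qquad h=n^{-3},$$
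where $c_0\ge1$ is an absolute constant specified below. For now fix $\xi$, and let $E(s)=|As-A\xi|^2$.

Call $s\ne\xi$ a *competitor* if its total energy in (1) is at most that of $\xi$. Suppose $s$ differs from $\xi$ in $w=\delta N$ places. If it is a competitor, it is at least as close to $\chi$ as $\xi$ is, and $E(s)\le2hw$. So the number $\nu$ of nonzero entries of $A(s-\xi)$ is at most $2hw$.

*One configuration.* A signed sum of $k\ge2$ of the nonzero entries vanishes with probability at most
$$\int_{-1/2}^{1/2}\Big|\frac{\sin\pi qx}{q\sin\pi x}\Big|^kdx=O\Big(\frac1{q\sqrt k}\Big).$$
Indeed, the quotient has modulus at most $e^{-cq^2x^2}$ for $|x|\le1/q$, with an absolute $c>0$, and at most $1/(2q|x|)$ elsewhere. A single entry never vanishes.

Put $\lambda=\delta/(q\sqrt n)$. Given the partitions, a clique containing $k$ of the differences contributes a factor at most $\phi(k)$ to $\mathbb E\lambda^\nu$, where
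$$\phi(0)=1,\qquad\phi(1)=\lambda,\qquad\phi(k)=\frac{c_0}{q\sqrt k}\quad(k\ge2).$$
This defines $c_0$. Let $p(w)$ be the expected product of these factors over one partition. Markov's inequality gives
$$\mathbb P(\nu\le2hw)\le\lambda^{-2hw}p(w)^L,\qquad\ln\lambda^{-2hw}\le\frac w{n^2}+\frac{2w}{n^3}\ln\frac1\delta\le\frac{2N}{n^2}.\tag{11}$$

*Small distances, $\delta\le\gamma^2$.* The number $\binom Nwp(w)$ is the coefficient of $x^w$ in $\Psi(x)^{N/n}$, where $\Psi(x)=\sum_k\binom nk\phi(k)x^k$. At $x=\sqrt\delta\le\gamma$ we have
$$\Psi(x)\le1+n\lambda x+c_0(nx)^2e^{nx}/q\le1+n\delta .$$
Using $\binom Nw\ge\delta^{-w}$, we obtain $p(w)\le(e\sqrt\delta)^w$.

In this range $\lambda^{-2hw}\le\delta^{-w/2}$. By (10), the expected number of competitors at distance $w$ is at most
$$\big[(e/\delta)\,\delta^{-1/2}(e\sqrt\delta)^L\big]^w\le\delta^{w/2}.$$
These terms sum to $O(N^{-1/2})$.

*Intermediate distances, $\gamma^2<\delta\le f/2$.* If each spin is selected independently with probability $\delta$, exactly $w$ are selected with probability at least $1/(N+1)$. For $k\sim{\rm Bin}(n,\delta)$ we have $\mathbb E[k^{-1/2};k\ge1]\le\sqrt{2/(n\delta)}$. Hence, for every $\delta>\gamma^2$,
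$$p(w)\le(N+1)\Big[e^{-n\delta}+\tfrac14e^{-nH/L}\Big]^{N/n}.\tag{12}$$
The expected number of competitors at distance $w$ is then at most
$$(N+1)^L\exp\big\{N\big[H(\delta)-\min\{L\delta,H\}+O(1/n)\big]\big\}.$$
This is exponentially small, because $H(\delta)\le L\delta/2$ by (10), and $H(\delta)\le H(f/2)<H$.

*Large distances, $\delta>f/2$.* By (10), the bracket in (12) is now at most $\frac12e^{-nH/L}$. With probability $1-o(1)$ over the noise, at most $e^{NH+o(N)}$ configurations are as close to $\chi$ as $\xi$ is. By (11), the expected number of competitors among them in this range is at most $2^{-m}e^{2N/n^2+o(N)}$, which tends to zero.

*The memory set.* We have shown that recall fails with probability $o(1)$ on average over $A$, uniformly in $\xi$. Now take $\xi$ uniform on the cube. Then $\mathbb E|A\xi|^2\le mnq^2$. So with probability at least $1/3$, the pair $(A,\xi)$ has both $|A\xi|^2\le2mnq^2$ and failure probability $o(1)$ over the noise.

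That ball contains at most $(8q\sqrt n)^m$ integer points. Hence some $A$ and $t$ have at least $\frac132^N(8q\sqrt n)^{-m}$ such strings with $A\xi=t$. Take these strings as $M$. The network has exact recall and exponent at least
$$\ln2-\frac Ln\ln(8q\sqrt n)=C_{\rm Sh}-O(1/n).$$

Its degree is at most $L(n-1)$, and $\|A\|^2/h\le Ln^4q^2\le e^n$. The choices $n=\lfloor d/L\rfloor$ and $n=\lfloor\ln\kappa\rfloor$ prove the right inequalities of Theorems 2 and 3 for large $d$ and $\kappa$. The remaining values are covered by increasing $c'$, since a single memory is always recalled with $E(s)=|s-\xi|^2$ and $h=1$.

### B. An example attaining the constant

To match Lemma 2, a network should have only one linear relation per $d$ spins. Disjoint cliques are not enough, because a code of length $d$ loses at least order $d^{-1/2}$ through fluctuations in the number of errors [19]. We add a small number of further relations that let the cliques share these fluctuations.

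*The network.* Let $n$ be large, and put $K=\lceil n^{0.1}\rceil$, $m=K^{20}$ and $\varepsilon=n^{-0.05}$. A module consists of $m$ blocks of $n$ spins, indexed by the grid $\{1,\dots,K\}^{20}$. In each block, $\lceil n^{0.7}\rceil$ spins are called *exposed*.

Each block is a clique. Each of the $20m/K$ axis-parallel lines of the grid also gives a clique, made of the exposed spins of its $K$ blocks. The degree is at most $n+O(n^{0.8})$, so we can take $n=(1-o(1))d$.

For a clique $v$, let $s_v$ be the restriction of $s$ to $v$ with one extra coordinate $+1$ appended, and let $|v|$ be its length. Let $a_v$ be independent centred Gaussian vectors with covariance $I/|v|$. Define
$$W_v(s)=\exp\big[-\tfrac12(q_v^2-1)(a_v\cdot s_v)^2\big],\qquad E=-\sum_v\ln W_v,\qquad h=\tfrac12\ln\frac{1-f}f .$$
For lines, $\ln q_v=Kn^{0.6}$. For blocks, $q_v=q$, where
$$\ln q=nH(f)+g+\tfrac12+4\varepsilon-20n^{0.6}.$$
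Consequently
$$\sum_v\ln q_v=m\big(nH(f)+g+\tfrac12+4\varepsilon\big).\tag{13}$$

Let $P(\chi|s)$ be the probability that the noise turns $s$ into $\chi$. By the choice of $h$, recall is correct whenever
$$R(s):=\frac{P(\chi|s)}{P(\chi|\xi)}\prod_v\frac{W_v(s)}{W_v(\xi)}<1\qquad\text{for all }s\ne\xi .$$

*A planted law.* If $a_v\cdot s_v$ is Gaussian with mean $\mu$ and variance $\tau^2\in(0,1]$, a Gaussian integral gives
$$\mathbb EW_v(s)\le\frac1{q_v\tau}\exp\Big[-\frac{\mu^2}{2\tau^2+2/(q_v^2-1)}\Big].\tag{14}$$
Equality holds for $\mu=0$ and $\tau=1$, so unconditionally $\mathbb EW_v(s)=1/q_v$.

Choose $\xi$ uniformly from the cube of the module. Give the vectors $a_v$ the density $\prod_vq_vW_v(\xi)$ relative to their original law, and draw $\chi$ from $\xi$ as usual. Under this law $a_v\cdot\xi_v=\zeta_v/q_v$, where the $\zeta_v$ are independent standard Gaussians. The components of $a_v$ orthogonal to $\xi_v$ keep their original law.

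For a block $b$, put $\rho_b=\xi_b\cdot\chi_b/|b|$. Then
$$a_b\cdot\chi_b=\rho_b\zeta_b/q+\sqrt{1-\rho_b^2}\;G_b,$$
where the $G_b$ are further independent standard Gaussians. Define
$$\lambda_b=-\ln P(\chi_b|\xi_b)+\tfrac12\zeta_b^2-\tfrac12\rho^2G_b^2-\ln(q\sigma)-20n^{0.6}+\varepsilon .$$
The definitions of $g$ and $q$ give $\mathbb E\lambda_b=-3\varepsilon$.

The number $m$ is at least $n^2$ and is polynomial in $n$. By Hoeffding's inequality and Gaussian and chi-square estimates, the following all hold except with probability $\exp(-n^{0.02}/3)$:

1. In every block the number of flipped bits is within $n^{0.55}$ of $fn$.
2. All $|\zeta_v|\le n^{0.01}$, and all $G_b$ satisfy $e^{-\sqrt n}\le|G_b|\le n^{0.01}$.
3. $\sum_b\lambda_b\le-2\varepsilon m$.

They imply $|\lambda_b|=O(n^{0.55})$. Condition on values of $\xi,\chi,\zeta,G$ with these properties, and write $\mathbb E'$ for the conditional expectation. The vectors $a_v$ remain independent and Gaussian.

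*One clique.* First,
$$\mathbb E'W_v(s)\le\sqrt n/q_v\qquad\text{whenever }s_v\ne\xi_v.\tag{15}$$
To see this, note that $|v|\tau^2$ is the squared distance from $s_v$ to the span of $\xi_v$ for a line, and to the span of $\xi_b,\chi_b$ for a block. A sign vector outside that span has squared distance at least $2$ from it, and then (14) applies. Because of the extra coordinate, the only remaining case is $s_b=\chi_b$. There $|a_b\cdot\chi_b|=\Omega(e^{-\sqrt n})$ while $q=e^{\Theta(n)}$, so $W_b\le1/q$.

By (15), a line on which $s$ and $\xi$ differ contributes to $\mathbb E'R(s)$ a factor at most
$$\exp(-Kn^{0.6}+n^{0.02}).\tag{16}$$

For a block, regard $P(\chi_b|\cdot)$ as the law of a noisy copy $s_b$ of $\chi_b$. Except with probability $e^{-\Omega(n^{0.1})}$, the projection of $s_b$ onto the span of $\xi_b,\chi_b$ is
$$\big(\rho+O(n^{-0.45})\big)\chi_b+O(n^{-0.45})\,\xi_b .$$
In that case $\tau^2=\sigma^2+O(n^{-0.45})$ and $\mu=\rho\sigma G_b+O(n^{-0.44})$. So (14) is at most $(q\sigma)^{-1}\exp[-\rho^2G_b^2/2+O(n^{-0.43})]$. The exceptional $s_b$ contribute negligibly, by (15) and $G_b^2\le n^{0.02}$. Therefore
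$$\sum_{s_b\ne\xi_b}\frac{P(\chi_b|s_b)\,\mathbb E'W_b(s)}{P(\chi_b|\xi_b)\,W_b(\xi)}\le\exp(\lambda_b+20n^{0.6}).\tag{17}$$

The $s_b$ that agree with $\xi_b$ on all exposed spins have total probability at most $(1-f)^{n^{0.7}}$. By (15), their share of the sum in (17) is at most $\exp(-n^{0.65})$.

*All competitors.* Let $S$ be the set of blocks in which $s$ differs from $\xi$ on an exposed spin, and write $|S|=\alpha m$. The Loomis–Whitney inequality [20] says that the sizes of the 20 projections of $S$ along the axes have product at least $|S|^{19}$. So the number of lines meeting $S$ is at least
$$20|S|^{19/20}=\frac{20m}K\,\alpha^{19/20}\ge\frac mK\big[20\alpha+\alpha(1-\alpha)\big].$$
We also have
$$\sum_{b\in S}\lambda_b=\alpha\sum_b\lambda_b+(1-\alpha)\sum_{b\in S}\lambda_b-\alpha\sum_{b\notin S}\lambda_b\le-2\varepsilon\alpha m+O(n^{0.55})\,\alpha(1-\alpha)m .$$

Combine these bounds with (16), (17) and $20n^{0.02}/K\le\varepsilon$. The sum of $\mathbb E'R(s)$ over all $s$ with a given nonempty $S$ is at most
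$$\big(1+e^{-n^{0.65}}\big)^m\exp\big[-\varepsilon\alpha m-\tfrac14n^{0.6}\alpha(1-\alpha)m\big].$$
Put $k=\min\{|S|,m-|S|\}$, so that $\alpha(1-\alpha)m\ge k/2$. At most $2m^k$ sets have a given $k\ge1$. The full set contributes at most $2e^{-\varepsilon m}$. The configurations $s\ne\xi$ with $S$ empty contribute at most $(1+e^{-n^{0.65}})^m-1$. Altogether,
$$\sum_{s\ne\xi}\mathbb E'R(s)\le e^{-\sqrt n}.$$
By Markov's inequality, recall under the planted law fails with probability at most $2\exp(-n^{0.02}/3)$.

*The memory set.* For given vectors $a=(a_v)$, let $M_a$ consist of the strings $\xi$ that have $E(\xi)\ge(\frac12-\varepsilon)m$ and failure probability at most $\exp(-d^{0.01})$. Under the planted law, $E(\xi)\ge\frac12(1-q^{-2})\sum_b\zeta_b^2$. Hence $\xi\in M_a$ with probability at least $1/2$.

In terms of the original Gaussian law, this says
$$\tfrac12\le\mathbb E\sum_{\xi\in M_a}2^{-nm}e^{-E(\xi)}\prod_vq_v\le\mathbb E|M_a|\;2^{-nm}e^{-(1/2-\varepsilon)m}\prod_vq_v .$$
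By (13), some choice of $a$ has
$$\ln|M_a|\ge m\,(nC_{\rm Sh}-g-5\varepsilon)-\ln2 .$$

Take disjoint copies of this module, with the product memory set. The bit error rate is at most $\exp(-d^{0.01})$, and the exponent is at least $C_{\rm Sh}-(g+o(1))/d$. The argument holds for every $0<f<1/2$ and completes the proof of Theorem 1.

## IV. Discussion and conclusion

With designed memories and random probe errors, the exponent proposed in [1] can be exceeded on networks of bounded degree, and Theorem 1 gives the limit of that improvement. At $f=1/4$, for example, the proposed exponent is about $0.083$. The optimum for nearly exact recall is about $0.131-0.019/d$ for large $d$.

Hardware improvements pay off slowly. At large degree, doubling the connectivity only halves the loss. For penalty rules, a loss of $\varepsilon$ requires the couplings and the probe field to be separated by order $1/\varepsilon$ binary orders of magnitude.

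Several questions remain open.

- For $f<f_0$ the two constants in Theorem 1 differ. Lemma 1 cannot be extended to all $\Sigma$: with two large equal coefficients and $x=0$, its left side is at least $1/2$ while its right side is small.
- For exact recall we have the order of the loss but not its constant.
- We have not proved the lower bound on the loss in Theorem 3 for general Ising energies.
- Our networks are not subgraphs of a prescribed chip, and we have not estimated their adiabatic gaps.

## Appendix A: Proof of Lemma 1

We use induction on the number of vectors. With no vectors the claim is trivial. Let $a=a_1$, $y=|a|^2\le1$, $\Sigma'=\Sigma-aa^{\sf T}$ and $B=(I-aa^{\sf T})^{1/2}$. For any $x'$,
$$\mathbb E\,e^{-|x'+\epsilon_1a|^2/2}=e^{-|x'|^2/2-y/2}\cosh(a\cdot x')\le e^{-y/2}e^{-|Bx'|^2/2}.$$
Take $x'=x+\sum_{j>1}\epsilon_ja_j$. Since $B\Sigma'B\preceq I$, the induction hypothesis applies to the vectors $Ba_j$ with $j>1$. It remains to show that
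$$e^y\det(I+B\Sigma'B)\ge\det(I+\Sigma).\tag{A1}$$

Put $z=a^{\sf T}(I+\Sigma')^{-1}a$. The determinant formula for a rank-one update gives
$$\det(I+\Sigma)=(1+z)\det(I+\Sigma'),\qquad\det(I+B\Sigma'B)=(1-y+z)\det(I+\Sigma').$$
So (A1) is equivalent to $(1+z)(1-e^{-y})\ge y$.

From $I+\Sigma'\preceq2I-aa^{\sf T}$ we get $z\ge y/(2-y)$. Also $1-e^{-y}\ge y-y^2/2$. Hence
$$(1+z)(1-e^{-y})\ge\frac2{2-y}\Big(y-\frac{y^2}2\Big)=y.\qquad∎$$

## Appendix B: Field strength for penalty rules

Consider a sequence of penalty rules of range $\kappa$ with exact recall, and let $r$ be the rank of $A$. We show that each unit of rank costs $g_*$, and that an exponent near $C_{\rm Sh}$ requires rank of order $N/\ln\kappa$.

*The cost of rank.* Let $P$ be an $r\times N$ matrix whose rows form an orthonormal basis of the row space of $A$. Then $P\xi=t'$ is constant on $M$, and $\mathbb E|P\chi-\rho t'|^2=\sigma^2r$.

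For $f\ge f_0$, put $u=\rho^2/\sigma^2$ and take $\Phi=-\frac u2|P\chi-\rho t'|^2$ in (3). Lemma 1 with $\Sigma=uI$ gives $D\ge rg$. By monotonicity in the noise, $D\ge rg_*$ for every $f$. Thus (2) gives
$$\ln|M|\le NC_{\rm Sh}-rg_*+o(N).\tag{B1}$$

*The rank required.* Fix $0<f'<f$ so close to $f$ that $\rho[\ln2-H(f')]<C_{\rm Sh}$. Generate the probe in two steps, $\xi\to\chi'\to\chi$, where the first step flips bits with probability $f'$. Given $\chi'$, the bits $\chi_j$ are independent of one another and of $\xi$. Write $\bar\chi_j$ for their conditional means. Their common conditional variance is $v=1-\rho^2/(1-2f')^2>0$.

Choose $0<\gamma\le v/4$ and $\eta>0$, depending only on $f$, with
$$\rho[\ln2-H(f')]+H(2\gamma/v)\le C_{\rm Sh}-2\eta.\tag{B2}$$

Fix a set $T$ of spins, and let $A_T$ consist of the corresponding columns of $A$. The vector $A_T\xi_T$ lies in an $r$-dimensional ball of radius $\sqrt{\kappa hN}$. Partition this ball into at most $(1+4\sqrt{\kappa/\gamma})^r$ cells of diameter at most $\sqrt{\gamma hN}$. Let $\Omega$ be the cell containing $A_T\xi_T$.

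If $U\in\{\pm1\}^T$ and $A_TU\in\Omega$, the spliced configuration $(U,\xi_{T^c})$ has $E\le\gamma hN$. Whenever $\xi$ is a ground state, it follows that $(U-\xi_T)\cdot\chi_T\le\gamma N$. For large $N$, exact recall therefore gives
$$\mathbb E\,(U-\xi_T)\cdot\chi_T\le2\gamma N\tag{B3}$$
for every random $U$ with $A_TU\in\Omega$, uniformly in $T$.

We construct such a $U$ one spin at a time, in a fixed order on $T$. Let $p_j$ be the conditional probability that $\xi_j=1$, given $\Omega$, $\chi'_T$ and the event that the earlier bits of $\xi_T$ equal those already chosen for $U$. Put $\tilde p_j=\min\{p_j,1-p_j\}$. Using fresh randomness, set $U_j=1$ with probability
$$p_j+\tfrac12\tilde p_j(\chi_j-\bar\chi_j).$$

The added term has mean zero given $\Omega$, $\chi'_T$ and the earlier bits of $U$. So $U$ and $\xi_T$ have the same law given $(\Omega,\chi'_T)$. In particular $A_TU\in\Omega$, and $\mathbb E\,U\cdot\bar\chi_T=\mathbb E\,\xi_T\cdot\chi_T$. The left side of (B3) thus equals
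$$\sum_{j\in T}\mathbb E\,U_j(\chi_j-\bar\chi_j)=v\sum_{j\in T}\mathbb E\,\tilde p_j .$$
The chain rule and concavity now give
$$H(\xi_T|\Omega,\chi'_T)=\sum_{j\in T}\mathbb E\,H(\tilde p_j)\le NH(2\gamma/v).$$
Adding the bounds on $H(\Omega)$ and $I(\xi_T;\chi'_T)$, we obtain
$$H(\xi_T)\le r\ln\big(1+4\sqrt{\kappa/\gamma}\big)+|T|[\ln2-H(f')]+NH(2\gamma/v).\tag{B4}$$

A probe can also be generated by keeping each bit of $\xi$ with probability $\rho$ and replacing it by a uniform sign otherwise. Hence $I(\xi;\chi)$ is at most the average of $H(\xi_T)$ over a random set $T$ that contains each spin independently with probability $\rho$. Averaging (B4) and using (2) and (B2) gives
$$\ln|M|\le N(C_{\rm Sh}-2\eta)+r\ln\big(1+4\sqrt{\kappa/\gamma}\big)+o(N).$$

If the term containing $r$ is at most $\eta N$, the loss per spin is at least $\eta-o(1)$. Otherwise (B1) gives a loss of at least $\eta g_*/\ln(1+4\sqrt{\kappa/\gamma})-o(1)$. In both cases the limiting loss is at least $c/\ln\kappa$ for all $\kappa\ge2$, which completes the proof of Theorem 3. ∎
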